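# The Exact Mixing Exponent of Clipped Multilevel Conditional Gradient under Markovian Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the complexity of MC-ALFCG, Peng's clipped multilevel conditional-gradient method for nonconvex composite optimization, depends on the mixing time $\tau$ of the data. The known sample bounds for Frank–Wolfe gap $\varepsilon$ are $\widetilde O(\tau^{5/2}\varepsilon^{-3}+\tau^5\varepsilon^{-2})$ for the tuned variant and $\widetilde O(\tau^6\varepsilon^{-3})$ for the mixing-time-oblivious variant. For fixed problem constants, unrestricted dimension and $\varepsilon\le c/\log^2(2\tau)$, we prove that both variants have complexity $\widetilde\Theta(\tau^{3/2}\varepsilon^{-3})$. The lower bound is algorithmic, not information-theoretic, and holds for every tuning, clipping radius and step rule. Under a mild decay condition on the momentum weights, it also holds for every estimator that affinely combines the gradients in a burst of polylogarithmic mean length.

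For horizons $T\ge\tau^{3/2}$, it follows that clipping reduces the worst-case effective variance by at most logarithmic factors, which answers a question of Peng. Clipping is nevertheless indispensable. Without it, the oblivious variant needs $2^{\Omega(\tau^{1/27})}$ iterations to reach constant accuracy on linear problems in the plane driven by a two-state chain.

## 1 Introduction

Consider the problem

$$
\min_{x\in\mathcal X}F(x)=f(x)+h(x),\qquad f(x)=\mathbb E_{z\sim\pi}f(x;z),
$$

with a compact convex set $\mathcal X$, a convex function $h$, and smooth losses that need not be convex. The data form one trajectory of a Markov chain with stationary law $\pi$ and mixing time at most $\tau$. The feasible set is accessed through linear minimization.

Peng [1] proposed MC-ALFCG for this setting. Each iteration forms a multilevel Monte Carlo (MLMC) gradient estimate from a burst of consecutive states. The estimate enters an adaptive momentum recursion, whose output is clipped and used for a Frank–Wolfe step. The leading term of the tuned guarantee has mixing exponent $5/2$, and Theorem 5.9 of [1] shows that retuning cannot lower this exponent within that analysis.

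Two routes to a better exponent are left open there: a different estimator, and an analysis that uses clipping to reduce the effective variance. In addition, clipping is introduced to meet a requirement of the proof, and it is not shown that the algorithm needs it. Table 1 summarizes our answers.

**Table 1.** Worst-case sample complexity of MC-ALFCG for fixed positive problem constants. The first three lower bounds allow any dimension and assume $\varepsilon\le c/\log^2(2\tau)$.

| Variant | Bound in [1] | This paper |
|---|---|---|
| Tuned | $\widetilde O(\tau^{5/2}\varepsilon^{-3}+\tau^5\varepsilon^{-2})$ | $\widetilde\Theta(\tau^{3/2}\varepsilon^{-3})$ |
| Oblivious | $\widetilde O(\tau^6\varepsilon^{-3}+\tau^3\varepsilon^{-2})$ | $\widetilde\Theta(\tau^{3/2}\varepsilon^{-3})$ |
| Any tuning, radius and step rule | no algorithmic lower bound | $\widetilde\Omega(\tau^{3/2}\varepsilon^{-3})$ |
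| Oblivious, without clipping | none | $2^{\Omega(\tau^{1/27})}$ at constant $\varepsilon$ |

The lower bound faces two difficulties. An arbitrary step rule can exploit a single accurate direction, so the estimate must be wrong at every iteration. Also, an estimator with signed, data-dependent weights can cancel noise left by earlier bursts. We use a chain that carries noise on every dyadic time scale up to $\tau$. Weight placed on any interval of the trajectory then leaves noise that later bursts cannot remove. On a cone, this noise keeps every linear minimizer on the wrong face.

The failure without clipping has a different cause. The momentum weight is set by the ratio of the largest squared scaled step to the sum of all of them. Rare MLMC corrections keep that ratio large, so the weight stops decaying and the momentum never averages over a full mixing time.

Section 2 discusses related work. Sections 3 and 4 give the model and the algorithms. Section 5 states the results, and Section 6 concludes. The proofs are in the appendices.

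## 2 Related Work

**Optimization with Markovian data.** Dorfman and Levy [3] introduced the MLMC gradient estimator used here. Linear dependence on $\tau$ is known for several methods without recursive variance reduction [3, 4]. As reported in [1], MaC-SPIDER attains $O(\tau\pi_{\min}^{-1/2}\varepsilon^{-3})$ for smooth unconstrained problems. When $\tau$ is known, discarding intermediate states is a standard way to weaken dependence [5], and we use it in Corollary 5.6.

**Adaptive momentum and conditional gradients.** MC-ALFCG extends Yuan's method [2], which uses the STORM recursion [6]. Our upper bound combines the error recursion of [1] with a self-bounding argument in the style of [6, 7]. That persistent gradient noise can obstruct stochastic Frank–Wolfe is well known, and it motivates the momentum method of [8].

**Lower bounds.** Oracle lower bounds under independent sampling are known for gradient norms [9] and for the Frank–Wolfe gap [10]. They concern general algorithms and do not involve $\tau$. Ours concerns a restricted class and is superlinear in $\tau$. Its decomposition of intervals into nested blocks is the classical Rademacher–Menshov device.

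**Clipping.** Chezhegov et al. [11] show that, under heavy-tailed noise, clipping improves how AdaGrad-type methods depend on the confidence level. Our separation concerns the expected gap, and the unclipped method fails with probability tending to one.

## 3 Assumptions and Preliminaries

**Notation.** Norms are Euclidean, $\log=\log_2$, and $\Pi_r$ is the projection onto the centered ball of radius $r$. The horizon is $T\ge2$, and $n=T+1$. Tildes hide polylogarithmic factors in $T$, $\tau$ and $1/\varepsilon$. We work in the model of [1].

**Assumption 3.1 (Problem).** The set $\mathcal X$ has diameter at most $D$. The function $h$ is closed, convex and $G$-Lipschitz on $\mathcal X$. Every $\nabla f(\cdot;z)$ is $L$-Lipschitz on $\mathcal X$. For all $x\in\mathcal X$ and all $z$,

$$
\mathbb E_\pi\nabla f(x;z)=\nabla f(x),\qquad \|\nabla f(x)\|\le G,\qquad \|\nabla f(x;z)-\nabla f(x)\|\le G_\sigma .
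$$

**Assumption 3.2 (Chain).** The chain is ergodic with a fixed kernel $P$, and $\sup_z d_{\rm TV}(P^\tau(z,\cdot),\pi)\le1/4$ for an integer $\tau\ge1$.

The linear minimization oracle and the generalized Frank–Wolfe gap are

$$
\operatorname{LMO}(g)=\arg\min_{v\in\mathcal X}\{\langle g,v\rangle+h(v)\},\qquad
\mathcal G(x)=\max_{v\in\mathcal X}\{\langle\nabla f(x),x-v\rangle+h(x)-h(v)\}.
$$

Sample complexity is the expected number of states consumed by a run that guarantees expected gap at most $\varepsilon$.

## 4 The Algorithms

### 4.1 MC-ALFCG

The inputs are $\rho,\beta>0$, a radius $\widehat G\ge G$, and $x_0\in\mathcal X$. Set $x_{-1}=x_0$, $g_{-1}=0$ and $\alpha_0=1$. Write

$$
\delta_t=L_t\|x_{t+1}-x_t\|,\qquad \Gamma_t=\sum_{i<t}\delta_i^2,\qquad s_t=g_t-\nabla f(x_t).
$$

Iteration $t=0,\dots,T$ has four steps.

1. **Adaptive weights.** For $t\ge1$, set
$$
\hat\alpha_t=\Big(\frac{1+\beta+\max_{i<t}\delta_i^2}{1+\beta t+\Gamma_t}\Big)^{2/3},\qquad \alpha_t=\min\{\alpha_{t-1},\hat\alpha_t\}.
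$$
For all $t$, set $L_t=\rho(1+\Gamma_t)^{1/2}\alpha_t^{-1/4}$.

2. **MLMC burst.** Draw $J_t$ independently, with $\mathbb P(J_t=j)=2^{-j}$ for $j\ge1$. If $2^{J_t}>T$, consume $N_t=1$ state and give it weight $1$. Otherwise consume $N_t=2^{J_t}$ states. Give weight $0$ to the first, $-1$ to the rest of the first half, and $+1$ to each state in the second half. Let $\hat g_t(x)$ be the weighted sum of their gradients at $x$. This is the estimator of [1] with its weights written out.

3. **Momentum and clipping.** Set $g_t=\Pi_{\widehat G}(g_t^{\rm pre})$, where
$$
g_t^{\rm pre}=(1-\alpha_t)\big(g_{t-1}-\hat g_t(x_{t-1})\big)+\hat g_t(x_t).\tag{1}
$$

4. **Short step.** Take $v_t\in\operatorname{LMO}(g_t)$ and put $q_t=\langle g_t,x_t-v_t\rangle+h(x_t)-h(v_t)$. Set
$$
\eta_t=\min\Big\{1,\frac{q_t}{L_t\|v_t-x_t\|^2}\Big\},\qquad x_{t+1}=x_t+\eta_t(v_t-x_t),
$$
with $\eta_t=0$ if $v_t=x_t$.

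The output is $x_{\hat t}$, with $\hat t$ uniform on $\{0,\dots,T\}$. Let $\Lambda=306\tau(1+\log T)$. The *tuned* variant uses $\rho=\sqrt\Lambda$ and $\beta=2\Lambda G_\sigma^2$. The *oblivious* variant uses fixed $\rho$ and $\beta$.

We import the following facts. Here $\mathbb E_{t-1}$ conditions on everything before burst $t$.

**Lemma 4.1** ([1, Lemmas 5.1, 5.3, C.1–C.3 and Theorem 5.4]).

(a) $\mathbb E_{t-1}N_t\le1+\log T$ and $\delta_t\le2\widehat G$.

(b) $\alpha_t\ge(t+1)^{-2/3}$ and $0\le\alpha_{t+1}^{-1}-\alpha_t^{-1}\le2/3$, whatever the values of the $\delta_i$.

(c) If $T\ge T_0=\lceil(128\tau)^{3/4}\rceil$, then for $0\le t\le T$,
$$
\mathbb E_{t-1}\|s_t\|^2\le(1-\alpha_t)\|s_{t-1}\|^2+2\sigma_{\rm M}^2\alpha_t^2+16\Lambda L^2\|x_t-x_{t-1}\|^2,\qquad \sigma_{\rm M}^2=2\Lambda G_\sigma^2 .
$$

(d) Let $U_t\ge0$ be adapted and $V_t\ge0$ predictable, both bounded, with $U_{-1}=0$. If $\mathbb E_{t-1}U_t\le(1-\alpha_t)U_{t-1}+V_t$ for $0\le t\le k$, then $\mathbb E\sum_{t\le k}U_t\le3\,\mathbb E\sum_{t\le k}V_t/\alpha_t$.

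The bound on $\delta_t$ in (a) does not depend on the estimator. With $B=1+4\widehat G^2$ and $b=\min\{1,\beta\}$, it gives

$$
\alpha_t\le\Big(\frac{2B}{bt}\Big)^{2/3}\quad(t\ge1),\qquad \sum_{t=0}^T\alpha_t\le4\Big(\frac{2B}{b}\Big)^{2/3}n^{1/3}.\tag{2}
$$

### 4.2 Burst Schemes

The lower bound applies to a wider class.

**Definition 4.2.** An *$(a,C)$-scheme* starts from $g_{-1}=0$ and does the following at iteration $t$.

- It consumes $N_t\ge1$ consecutive states, where $\mathbb E[N_t\mid N_0,\dots,N_{t-1}]\le C$.
- It forms $\hat g_t(\cdot)$ from their gradients, using real weights that sum to one.
- It applies (1) with $\alpha_t\in[a,1]$ and $\alpha_0=1$, then sets $g_t=\Pi_{r_t}(g_t^{\rm pre})$ for some $r_t\in(0,\infty]$.
- It takes $v_t\in\operatorname{LMO}(g_t)$ and any $x_{t+1}\in\operatorname{conv}\{x_0,v_0,\dots,v_t\}$.

All choices may be random and may depend on the data.

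Line search, away steps and fully corrective steps are all allowed. For every choice of its parameters, MC-ALFCG is an $(n^{-2/3},1+\log T)$-scheme.

## 5 Convergence and Sample Complexity

Assumptions 3.1 and 3.2 hold throughout.

### 5.1 A Sharper Upper Bound

**Theorem 5.1 (Upper bound, proof in Appendix A).** Let $T\ge T_0$, $\rho,\beta>0$, and $R=\rho+\rho^{-1}\sqrt{\Lambda\ln n}$. Then MC-ALFCG satisfies

$$
\mathbb E\,\mathcal G(x_{\hat t})\le c_1\left(\frac{b^{1/6}R+b^{-1/3}\sqrt\Lambda\,G_\sigma}{n^{1/3}}+\frac{R^{3/2}}{n^{1/2}}\right),
$$

where $c_1$ depends only on $(L,D,G,\widehat G)$.

The proof bounds the average gap by the square root of the mean squared step and error. The final bound in [1] is instead linear in its estimate of these quantities. Substituting parameters gives the following rates.

**Corollary 5.2.** Let $0<G_\sigma\le\overline G_\sigma$ with $\overline G_\sigma$ fixed, and let $0<\varepsilon\le1$. The sample complexity is

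- $\widetilde O(\tau^{3/2}\varepsilon^{-3})$ for the oblivious variant;
- $\widetilde O(\min\{\tau^{3/2},\tau^2G_\sigma\}\varepsilon^{-3}+\tau^{3/2}\varepsilon^{-2})$ for the tuned variant;
- $\widetilde O((\tau G_\sigma+\tau^{3/2}G_\sigma^3)\varepsilon^{-3}+\tau^{3/4}\varepsilon^{-2})$ for $\rho=\Lambda^{1/4}$ and $\beta=\sqrt\Lambda\,G_\sigma^2$.

### 5.2 A Matching Lower Bound

**Theorem 5.3 (Lower bound, proof in Appendix B).** Fix integers $T\ge2$ and $\tau\ge1$, numbers $a\in(0,1]$ and $C\ge1$, and constants $D,G,G_\sigma>0$. Put

$$
M=\lceil100Cn\rceil,\qquad \ell=\lceil3\log(M\tau)\rceil,\qquad
\gamma=\frac{\min\{G,\;G_\sigma,\;G_\sigma\sqrt{a\tau/C}\}}{100\,\ell^2}.
$$

There is an instance with linear losses, $h=0$, a finite reversible chain and dimension $O(M^2\ell^2)$ with the following property. Suppose that an $(a,C)$-scheme satisfies one of these conditions:

(i) it uses the MLMC estimator;

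(ii) it has $r_t\ge G$ and $0\le\alpha_{t+1}^{-1}-\alpha_t^{-1}\le2/3$ for all $t$, and $\alpha_t\le1/(4\ell)$ for $t\ge\lceil1/a\rceil$.

Then, with probability at least $0.9$,

$$
\mathcal G(x_t)=\mathcal G(x_0)=\gamma D/2\quad\text{and}\quad\|s_t\|\ge\gamma/\sqrt2\qquad\text{for all }0\le t\le T.
$$

For the next three corollaries, fix positive $L,D,G,G_\sigma$ and $\widehat G\ge G$. The *worst-case gap* is the supremum of $\mathbb E\,\mathcal G(x_{\hat t})$ over admissible instances of all dimensions. The corollaries are proved in Appendix B.4.

**Corollary 5.4 (The exponent is $3/2$).** The tuned and oblivious variants both have worst-case gap

$$
\widetilde\Theta\big(\min\{1,\sqrt\tau\,T^{-1/3}\}\big).
$$

For $\varepsilon\le c/\log^2(2\tau)$, with $c>0$ depending on the fixed constants, their sample complexity is $\widetilde\Theta(\tau^{3/2}\varepsilon^{-3})$. The lower bounds remain valid when $\rho$, $\beta$ and the radius depend arbitrarily on $T$ and $\tau$.

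The next statement answers the first question in the outlook of [1].

**Corollary 5.5 (Effective variance).** Let $\beta$ be bounded below by a positive constant. If Lemma 4.1(c) holds on all admissible instances with linear losses when its last term is dropped and $\sigma_{\rm M}^2$ is replaced by $\sigma_{\rm eff}^2$, then $\sigma_{\rm eff}^2=\widetilde\Omega(\min\{\tau,T^{2/3}\})$. For $T\ge\tau^{3/2}$, this matches $\sigma_{\rm M}^2$ up to logarithms.

A different estimator helps only by consuming longer bursts.

**Corollary 5.6 (Other estimators).** Fix $\rho,\beta$. Let $1\le K\le\tau$ be an integer and $C=K(1+\log T)$. Suppose $n^{2/3}\ge16B\ell^{3/2}/b$, with $\ell$ as in Theorem 5.3. Replace step 2 by any estimator allowed in Definition 4.2. The best worst-case gap obtainable in this way is

$$
\widetilde\Theta\big(\min\{1,\sqrt{\tau/K}\,T^{-1/3}\}\big).
$$

It is attained by applying MLMC to every $K$-th state. The choice $K=\tau$ uses $\widetilde O(\tau\varepsilon^{-3})$ samples.

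### 5.3 The Oblivious Variant Needs Clipping

**Theorem 5.7 (Failure without clipping, proof in Appendix C).** Fix $\rho,\beta>0$ and consider

$$
\mathcal X=\{(u,y)\in\mathbb R^2:|y|\le u\le1\},\qquad f((u,y);z)=\frac u4+zy,\qquad h=0,\qquad x_0=(1,0).
$$

Let $z\in\{-1,1\}$ flip with probability $1/\tau$ at each step, where $\tau=(1+\lceil\log T\rceil)^{27}$. If clipping is omitted, then

$$
\mathbb E\,\mathcal G(x_{\hat t})\longrightarrow\frac14=\mathcal G(x_0)\qquad(T\to\infty).
$$

Consequently, over two-state chains with mixing time at most $\tau$, the unclipped oblivious variant needs $2^{\Omega(\tau^{1/27})}$ iterations to guarantee expected gap $1/5$.

On the same instances, any fixed radius $\widehat G\ge1/4$ gives expected gap $\widetilde O(T^{-1/3})$ by Theorem 5.1. Clipping helps here because it enforces the decay (2) of the momentum weight.

### 5.4 Scope and Limitations

Theorem 5.3 concerns burst schemes, and Corollary 5.6 shows that long bursts achieve a smaller exponent. Its instance has dimension polynomial in the horizon. Logarithmic factors are not matched, and neither is the low-noise term $\tau G_\sigma\varepsilon^{-3}$ in Corollary 5.2.

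Theorem 5.7 is asymptotic, and the constant $27$ is not optimized. It does not cover the unclipped tuned variant or Yuan's original estimator under independent sampling.

## 6 Conclusions

The dimension-free mixing exponent of MC-ALFCG is $3/2$, with or without knowledge of the mixing time. Retuning, changing the step rule and analyzing clipping more finely cannot lower it. Under condition (ii) of Theorem 5.3, neither can another affine estimator with polylogarithmic bursts. Removing clipping from the oblivious variant destroys polynomial dependence on the mixing time.

**Outlook.** It remains open whether the exponent is $3/2$ in fixed dimension, and whether the tuned variant keeps its rate without clipping.

## A Proof for Section 5.1: The Upper Bound

In this appendix, $\lesssim$ hides constants that depend only on $(L,D,G,\widehat G)$. Write

$$
d_t=\|x_{t+1}-x_t\|,\qquad Q=1+\Gamma_n,\qquad S=\sum_{t=0}^T\|s_t\|^2,\qquad Z=(nb)^{1/3}+Q^{1/3}.
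$$

Let $\bar F=\max_{\mathcal X}F-\min_{\mathcal X}F\le2GD$. Note that $R,Z\ge1$.

*Step 1 (adaptive sums).* The definition of $\alpha_t$ and Lemma 4.1(b) give $\alpha_t^{-3/2}\le\min\{n,n\beta+Q\}$. Hence $\alpha_t^{-1/2}\le Z$ and $L_T\le\rho\sqrt{QZ}$.

Lemma 4.1(a) gives $1+\Gamma_{t+1}\le B(1+\Gamma_t)$ and $Q\le Bn$. Comparing sums with integrals,

$$
\sum_t\frac{\delta_t^2}{L_t}\le\frac{2\sqrt{BQ}}{\rho},\qquad
\sum_t\frac{d_t^2}{\sqrt{\alpha_t}}=\frac1{\rho^2}\sum_t\frac{\delta_t^2}{1+\Gamma_t}\le\frac{B\ln(Bn)}{\rho^2}.\tag{3}
$$

*Step 2 (descent).* Smoothness of $f$ and convexity of $h$ give

$$
\eta_tq_t\le F(x_t)-F(x_{t+1})+\|s_t\|d_t+\frac L2d_t^2.\tag{4}
$$

The step rule gives $\eta_tq_t\ge L_td_t^2$. Multiply (4) by $2L_t$ and use $2\|s_t\|\delta_t\le\|s_t\|^2+\delta_t^2$ to obtain

$$
\delta_t^2\le2L_t\big(F(x_t)-F(x_{t+1})\big)+\|s_t\|^2+L\delta_t^2/L_t .
$$

Since $L_t$ is nondecreasing, summation by parts bounds the sum of the first terms on the right by $2\bar FL_T$. Therefore

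$$
Q\le1+S+2\sqrt Q\,\big(\bar F\rho\sqrt Z+L\sqrt B/\rho\big),\qquad\text{so}\qquad Q\lesssim S+R^2Z.\tag{5}
$$

*Step 3 (error).* Apply Lemma 4.1(c) and (d). Using $\alpha_{t+1}^{-1}\le\frac53\alpha_t^{-1}$, then (2) and (3),

$$
\mathbb ES\le12\Lambda G_\sigma^2\,\mathbb E\sum_t\alpha_t+80\Lambda L^2\,\mathbb E\sum_t\frac{d_t^2}{\alpha_t}
\lesssim\Lambda G_\sigma^2b^{-2/3}n^{1/3}+R^2\,\mathbb EZ .
$$

Let $X=\mathbb E(Q+S)$, which is finite, and let $V=(\Lambda G_\sigma^2b^{-2/3}+R^2b^{1/3})n^{1/3}$. By (5) and Jensen's inequality, $X\lesssim V+R^2X^{1/3}$. Young's inequality then gives

$$
X\lesssim V+R^3.\tag{6}
$$

*Step 4 (gap).* Optimality of $v_t$ gives $\mathcal G(x_t)\le q_t+D\|s_t\|$. If $\eta_t<1$, then $q_t=\delta_t\|v_t-x_t\|\le D\delta_t$. Thus $q_t\le D\delta_t+\eta_tq_t$ in all cases. Summing and using (4),

$$
\sum_t\mathcal G(x_t)\le D\sum_t\delta_t+2D\sum_t\|s_t\|+\bar F+\frac L2\sum_td_t^2 .
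$$

By (3) and $d_t\le D$, we have $\sum_td_t^2\lesssim\min\{R^2,n\}\le R\sqrt n$. The Cauchy–Schwarz inequality now gives

$$
\mathbb E\,\mathcal G(x_{\hat t})\lesssim\sqrt{X/n}+R/\sqrt n .
$$

Together with (6), this proves Theorem 5.1. ∎

For Corollary 5.2, the theorem shows that

$$
n=\widetilde O\big((b^{1/2}R^3+b^{-1}\Lambda^{3/2}G_\sigma^3)\varepsilon^{-3}+R^3\varepsilon^{-2}\big)
$$

iterations suffice. This absorbs $T_0$, because $R^3\ge\Lambda^{3/4}$. We have $R=\widetilde O(\sqrt\tau)$ in the first two cases and $R=\widetilde O(\tau^{1/4})$ in the third. Substitute $\beta$, treating $\beta\le1$ and $\beta>1$ separately. Each iteration consumes at most $1+\log T$ states in expectation. ∎

## B Proofs for Section 5.2: The Lower Bound

### B.1 The Instance

Let $j_*=\max\{0,\lfloor\log\tau\rfloor-1\}$, $p=2^{-j_*}$ and $d=100\ell M^2$. Then $p\le4/\tau$, $j_*+1\le\ell$ and $\ell\ge25$. A state is a unit vector

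$$
z=(j_*+1)^{-1/2}(z^0,\dots,z^{j_*}),\qquad z^j\in\{\pm e_1,\dots,\pm e_d\}.
$$

At time $k$, draw an independent level $\nu_k\in\{0,\dots,j_*\}$ with $\mathbb P(\nu_k\ge j)=2^{-j}$. Resample the labels $z^0,\dots,z^{\nu_k}$ independently and uniformly.

The kernel is symmetric with positive entries. It is therefore reversible, and its stationary law is uniform with mean zero. All labels are resampled with probability $p$ per step, and $(1-p)^\tau\le1/4$. So Assumption 3.2 holds.

Take $h=0$ and

$$
\mathcal X=\{(u,y):\|y\|\le u\le D/2\},\qquad f((u,y);z)=\gamma u+G_\sigma\langle z,y\rangle,\qquad x_0=(D/2,0).
$$

Assumption 3.1 holds with $L=0$, and $\mathcal G(u,y)=\gamma u$.

Write $g_t=(g_t^u,g_t^y)$. It suffices to show that, with probability at least $0.9$,

$$
\|g_t^y\|>g_t^u\qquad\text{for all }t\le T.\tag{7}
$$

Indeed, (7) forces every $v_t$, and hence every $x_t$, to have first coordinate $D/2$. Also, every vector satisfying (7) is at distance at least $\gamma/\sqrt2$ from $\nabla f=(\gamma,0)$.

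### B.2 Blocks

Cut $\{1,\dots,M\}$ just before each time $k$ with $\nu_k\ge j$. Call the pieces *$j$-blocks*. These partitions are nested, the $0$-blocks are singletons, and the label $z^j$ is constant on each $j$-block.

Put $m=\lceil1/a\rceil$ and $H=100Cm$. Call a burst *long* if it has more than $H$ states, and *short* otherwise. We use five events.

1. **At most $M$ states are consumed, and none of the first $m$ bursts is long.** By Markov's inequality, this fails with probability at most $0.02$.

2. **Every run of at most $m$ consecutive bursts has $\sum\min\{N_r/H,1\}<\ell+1$.** Since $2^s\le1+s$ on $[0,1]$, the expectation of $2$ raised to this sum is at most $(1+C/H)^m\le2$. It suffices to check $n$ runs, so the failure probability is at most $n2^{-\ell}$.

3. **For each $j$, distinct $j$-blocks have orthogonal labels $z^j$.** This fails with probability at most $(j_*+1)M^2/d\le0.01$.

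4. **For $j\ge1$, each $j$-block contains at most $\ell$ blocks of level $j-1$.** Since $\mathbb P(\nu_k\ge j\mid\nu_k\ge j-1)=1/2$, this fails with probability at most $j_*M2^{-\ell}$.

5. **Every interval $I\subseteq\{1,\dots,M\}$ contains at most $2p|I|+\ell$ times with $\nu_k=j_*$.** The expectation of $2$ raised to this count is $(1+p)^{|I|}\le2^{2p|I|}$. So this fails with probability at most $M^22^{-\ell}$.

The total failure probability is at most $0.03+3/M<0.1$. Assume from now on that all five events hold.

For $\omega\in\mathbb R^M$, write $\omega(I)=\sum_{k\in I}\omega_k$ and $\Phi(\omega)=\|\sum_k\omega_kz_k\|$. Event 3 gives

$$
(j_*+1)\,\Phi(\omega)^2=\sum_{j=0}^{j_*}\ \sum_{I\text{ a }j\text{-block}}\omega(I)^2.\tag{8}
$$

Put $\mu=\min\{1,\sqrt{a\tau/C}\}$.

**Lemma B.1.** The following hold for every $\omega\in\mathbb R^M$.

(a) If $\omega'$ is obtained by setting all entries of $\omega$ after some time to zero, then $\Phi(\omega')\le\ell^2\Phi(\omega)$.

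(b) Take a run of at most $m$ consecutive bursts. Let $E$ consist of all times in its short bursts and at most one time from each of its long bursts. Then $\Phi(\omega)\ge\mu|\omega(E)|/(4\ell^2)$.

*Proof.* Partition an interval $I$ by assigning to each of its points the highest-level block that contains the point and lies in $I$. A chosen block of level $j<j_*$ has a parent that meets $I$ but is not contained in it. There are at most two such parents per level. By event 4, at most $2j_*\ell$ chosen blocks have level below $j_*$. By event 5, the total number of chosen blocks is at most

$$
2j_*\ell+2p|I|+\ell+1\le2\ell^2+2p|I|.\tag{9}
$$

(a) Blocks before the cut keep their mass, and blocks after it get mass zero. At most $j_*$ blocks straddle the cut. The retained part of such a block contains no $j_*$-block, so it is a disjoint union of at most $2j_*\ell$ blocks. By Cauchy–Schwarz and (8),

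$$
\Phi(\omega')^2\le(1+2j_*^2\ell)\,\Phi(\omega)^2\le\ell^4\Phi(\omega)^2.
$$

(b) By event 2, the run has at most $\ell$ long bursts. Its short bursts form at most $\ell+1$ intervals, of total length at most $(\ell+1)H$. Also $pH\le800/\mu^2$. By (9), $E$ is a disjoint union of at most

$$
(\ell+1)(2\ell^2+2pH)+\ell\le16\ell^3/\mu^2
$$

blocks. Apply Cauchy–Schwarz, (8) and $j_*+1\le\ell$. ∎

### B.3 Proof of Theorem 5.3

The losses are linear, so $\hat g_t$ does not depend on the query point. The recursion becomes

$$
g_t=\theta_t\big((1-\alpha_t)g_{t-1}+\alpha_t\hat g_t\big),
$$

where $\theta_t\in(0,1]$ is the clipping factor. Fix $t$. Unrolling gives

$$
g_t=\sum_{r\le t}\lambda_r\hat g_r,\qquad \lambda_r=\alpha_r\theta_r\prod_{r<i\le t}\theta_i(1-\alpha_i)\ge0.
$$

The total weight $A_t=\sum_r\lambda_r$ satisfies $A_t=\theta_t((1-\alpha_t)A_{t-1}+\alpha_t)$, so $A_t\in(0,1]$. Let $\omega$ be the resulting vector of weights on individual states. Its mass on burst $r$ is $\lambda_r$, and

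$$
g_t^u=\gamma A_t,\qquad \|g_t^y\|=G_\sigma\Phi(\omega).
$$

**Case (i).** At iteration $i$, the fraction of the total weight inherited from earlier bursts is

$$
\frac{(1-\alpha_i)A_{i-1}}{(1-\alpha_i)A_{i-1}+\alpha_i}\le1-\alpha_i\le1-a.
$$

The last $\min\{m,t+1\}$ bursts therefore carry weight at least $(1-(1-a)^m)A_t\ge A_t/2$.

The final state of each MLMC burst has estimator weight one. Let $E$ consist of the short bursts in this run and the final time of each long one. Then $\omega(E)\ge A_t/2$, and Lemma B.1(b) gives

$$
\|g_t^y\|\ge\frac{G_\sigma\mu A_t}{8\ell^2}>\gamma A_t .
$$

**Case (ii).** Let $W=\lceil1/(2\alpha_t)\rceil$. Since $\alpha_t\ge a$ and $\alpha_t^{-1}\le1+2t/3$, we have $W\le\min\{m,t+1\}$. Let $\mathcal W=\{t-W+1,\dots,t\}$. For $r\in\mathcal W$, the increment condition gives $\alpha_t\le\alpha_r\le\frac32\alpha_t$. Hence

$$
\prod_{r<i\le t}(1-\alpha_i)\ge1-\tfrac32(W-1)\alpha_t\ge\tfrac14.\tag{10}
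$$

Suppose first that $\theta_r=1$ throughout $\mathcal W$. Then $\lambda_r\ge\alpha_t/4$ for $r\in\mathcal W$. At least half of these bursts are short. If $t<m$, this follows from event 1. Otherwise $W\ge2\ell$, and it follows from event 2. The short bursts thus have total weight at least $W\alpha_t/8\ge1/16$. Lemma B.1(b) gives

$$
\|g_t^y\|\ge\frac{G_\sigma\mu}{64\ell^2}>\gamma .
$$

Otherwise, let $s$ be the last index in $\mathcal W$ with $\theta_s<1$. Then $\|g_s\|=r_s\ge G$ and $0<g_s^u\le\gamma\le G/2$, so $\|g_s^y\|\ge G/2$. Let $\omega'$ be the truncation of $\omega$ at the end of burst $s$. It equals the weight vector of $g_s$ times $\prod_{s<i\le t}(1-\alpha_i)$. By (10), $G_\sigma\Phi(\omega')\ge G/8$. Lemma B.1(a) gives

$$
\|g_t^y\|\ge\frac{G}{8\ell^2}>\gamma .
$$

Thus (7) holds in every case. ∎

### B.4 Proofs of the Corollaries

*Corollary 5.4.* For the lower bound on the gap, use case (i) with $a=n^{-2/3}$ and $C=1+\log T$. The upper bound follows from Theorem 5.1 and $\mathcal G\le2GD$. The latter bound also covers $T<T_0$, where $\sqrt\tau\,T^{-1/3}$ is bounded below by a constant.

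If $T\le\tau^{3/2}\varepsilon^{-3}$, then $\ell=O(\log(2\tau/\varepsilon))$. For small enough $c$, the assumption on $\varepsilon$ gives $0.9D\min\{G,G_\sigma\}/(200\ell^2)>\varepsilon$. Expected gap at most $\varepsilon$ then requires $\sqrt{a\tau/C}=O(\varepsilon\ell^2)$, that is, $T=\widetilde\Omega(\tau^{3/2}\varepsilon^{-3})$. Every iteration consumes at least one state. ∎

*Corollary 5.5.* On the same instance, Theorem 5.3, Lemma 4.1(d) and (2) give

$$
0.45\,n\gamma^2\le\mathbb E\sum_t\|s_t\|^2\le6\sigma_{\rm eff}^2\,\mathbb E\sum_t\alpha_t=O(\sigma_{\rm eff}^2n^{1/3}).
$$

Substitute the value of $\gamma$. ∎

*Corollary 5.6.* Take $a=n^{-2/3}$. Lemma 4.1(b), (2) and the assumption on $n$ imply condition (ii), which gives the lower bound. For the upper bound, $P^K$ has mixing time at most $\lceil\tau/K\rceil$. MLMC on every $K$-th state is an allowed estimator with mean burst length at most $C$. Apply Corollary 5.4 to $P^K$. ∎

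## C Proof for Section 5.3: Failure without Clipping

Put $\kappa=1+\lceil\log T\rceil$, so that $\tau=\kappa^{27}$. Throughout, $T$ is sufficiently large, and implied constants may depend on $\rho$ and $\beta$. The assumptions hold with $L=0$, $D=2$, $G=1/4$ and $G_\sigma=1$. Also $\Lambda=O(\kappa^{28})$.

Write $x_t=(u_t,y_t)$, and let $\xi_t$ be the MLMC-weighted sum of the states in burst $t$. Then

$$
g_t=(\tfrac14,\zeta_t),\qquad \zeta_t=(1-\alpha_t)\zeta_{t-1}+\alpha_t\xi_t,\qquad \mathcal G(x_t)=u_t/4.
$$

Since $|\xi_t|\le T$, we have $|\zeta_t|\le T$. The unclipped method therefore coincides with MC-ALFCG at radius $T+1$. So Lemma 4.1(b)–(d) applies, and its constants do not involve the radius. Since $h=0$, we also have $\delta_t\le\|g_t\|$.

**Lemma C.1.** Condition on the past and on $N_t=N\ge\kappa\tau/4$. For either sign $\varsigma$,

$$
\mathbb P\big(\varsigma\xi_t\ge\sqrt{N\tau}/20\big)\ge1/20.
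$$

*Proof.* Realize the chain by redrawing a uniform sign with probability $2/\tau$ at each step. The redraws cut the burst into segments. Given the redraw times,

$$
\xi_t=c_0z+\sum_{i\ge1}c_i\epsilon_i .
$$

Here $z$ is the state before the burst, the $\epsilon_i$ are independent uniform signs, and $c_i$ is the total weight of segment $i$.

By Markov's inequality, each of the following fails with probability at most $0.1$:

- there are at most $20N/\tau$ redraws;
- the initial segment has length at most $5\tau$;
- the segment containing position $N/2$ has length at most $10\tau$.

Suppose all three hold. Then $|c_0|\le5\tau$ and $\sum_{i\ge1}|c_i|\ge N-15\tau-1\ge N/2$. By Cauchy–Schwarz, $V=\sum_{i\ge1}c_i^2\ge N\tau/80$.

The sum $\sum_{i\ge1}c_i\epsilon_i$ is symmetric and has fourth moment at most $3V^2$. By the Paley–Zygmund inequality, $\varsigma$ times this sum is at least $\sqrt V/2$ with probability at least $3/32$. Finally, $\sqrt V/2-5\tau\ge\sqrt{N\tau}/20$ for large $\kappa$, and $0.7\cdot3/32>1/20$. ∎

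*Proof of Theorem 5.7.* Steps 1–3 establish three events, each of probability $1-O(1/\kappa)$. Steps 4 and 5 are deterministic on their intersection.

*Step 1 (few flips).* A burst contains a flip, counting the transition into its first state, with probability at most $\mathbb EN_t/\tau\le\kappa^{-26}$. Apply Markov's inequality at the $O(\kappa)$ times $\min\{2^i,n\}$ and use monotonicity between them. With probability $1-O(1/\kappa)$,

$$
\#\{i<t:\text{burst }i\text{ contains a flip}\}\le\kappa^{-24}t\qquad(1\le t\le n).\tag{11}
$$

Let $W=\kappa^{21}$. Call an index $i$ *settled* if $i\ge W$ and bursts $i-W,\dots,i-1$ contain no flip. By (11), for $\kappa^{30}\le t\le n$, at most $W+W\kappa^{-24}t\le2t/\kappa^3$ indices in $[0,t]$ are unsettled.

*Step 2 (the sum of squared steps).* Let $t_0=\kappa^{24}$, and let $E_0$ be the event that the first $t_0$ bursts contain no flip. Then $\mathbb P(E_0)\ge1-\kappa^{-2}$. On $E_0$, we have $|\zeta_i|=1$ and $\delta_i^2\le2$ for $i<t_0$. Hence $\alpha_i\le\hat\alpha_{t_0}=O(\kappa^{-16})$ for $i\ge t_0$.

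Apply Lemma 4.1(d) to

$$
U_i=\zeta_i^2\,\mathbf 1\{\text{bursts }0,\dots,\min(i,t_0-1)\text{ contain no flip}\}.
$$

For $i<t_0$ we may take $V_i=\alpha_i$. For $i\ge t_0$, Lemma 4.1(c) allows $V_i=4\Lambda\alpha_i^2\mathbf 1_{E_0}$. Since $\delta_i^2\le\zeta_i^2+1/16$, we get $\mathbb E[\Gamma_t\mathbf 1_{E_0}]=O(\kappa^{12}t)$. As in Step 1, with probability $1-O(1/\kappa)$,

$$
1+\beta t+\Gamma_t\le\kappa^{14}t\qquad(1\le t\le n).\tag{12}
$$

*Step 3 (many large corrections).* Let $\varsigma_i$ be the sign of $y_i$, taken as $+1$ if $y_i=0$. For $\kappa\tau/4\le2^j\le T$, call a settled index $i\le T$ a *$j$-hit* if $J_i=j$ and $\varsigma_i\xi_i\ge\sqrt{2^j\tau}/20$.

Both $\varsigma_i$ and settledness are known before burst $i$. By Lemma C.1, a settled index is a $j$-hit with conditional probability at least $2^{-j}/20$. Apply the Chernoff bound for adapted indicators and a union bound over $j$. Except with probability $\kappa e^{-\kappa^2/160}$, the following holds for every such $j$: if there are at least $2^j\kappa^2$ settled indices up to $T$, the first $2^j\kappa^2$ of them include at least $\kappa^2/40$ $j$-hits.

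*Step 4 (the momentum weight stalls).* We show by induction that

$$
\alpha_t\ge\kappa^{-20}\qquad(0\le t\le T).\tag{13}
$$

For $t<\kappa^{30}$, this follows from Lemma 4.1(b). Let $t\ge\kappa^{30}$, and assume (13) at all earlier times. If $i\le t$ is settled, the preceding $W$ values of $\xi$ all equal the current state $z\in\{-1,1\}$. Therefore

$$
|\zeta_{i-1}-z|\le(T+1)(1-\kappa^{-20})^W\le2^\kappa e^{-\kappa}\le\tfrac12.\tag{14}
$$

Choose $j$ with $t/(4\kappa^2)<2^j\le t/(2\kappa^2)$. This $j$ is in the range of Step 3. At least $t/2\ge2^j\kappa^2$ indices before $t$ are settled, so at least $\kappa^2/40$ $j$-hits occur before $t$. At each such hit $i$, (13) and (14) give

$$
\varsigma_i\zeta_i\ge\frac{\kappa^{-20}\sqrt{2^j\tau}}{20}-\frac32\ge X:=\frac{\sqrt t}{50\,\kappa^{15/2}} .
$$

Here $X\ge\kappa^{15/2}/50$ is large. Thus $v_i=(1,-\varsigma_i)$, $1\le\|v_i-x_i\|\le2$ and $q_i\ge X-1/4$. It follows that

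$$
\delta_i=\min\Big\{\frac{q_i}{\|v_i-x_i\|},\;L_i\|v_i-x_i\|\Big\}\ge\min\Big\{\frac X3,\;\rho\sqrt{1+\Gamma_i}\Big\}.
$$

If the second entry of the last minimum were the smaller one at every hit, then $1+\Gamma_t\ge(1+\rho^2)^{\kappa^2/40}$. This contradicts (12), because $t\le2^\kappa$. So some $i<t$ has $\delta_i\ge X/3$, and (12) gives

$$
\hat\alpha_t^{3/2}\ge\frac{X^2/9}{\kappa^{14}t}=\frac{\kappa^{-29}}{22500}\ge\kappa^{-30}.
$$

This completes the induction. In particular, (14) holds at every settled $i\le n$.

*Step 5 (the iterates make no progress).* Call $t$ *regular* if $|\zeta_t|\ge1/2$. By Step 1 and (14), all but $o(n)$ iterations are regular. Put

$$
Y_t=1-u_t\in[0,1],\qquad w_t=\min\{1,1/(16L_t)\}.
$$

At a regular iteration, $v_t=(1,-\operatorname{sgn}\zeta_t)$. Let $e=|y_t+\operatorname{sgn}\zeta_t|$, so that $Y_t\le e\le2$. Then

$$
q_t=|\zeta_t|e-Y_t/4\ge e/4,\qquad \|v_t-x_t\|^2\le2e^2\le4e.
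$$

Hence either $Y_t=0$ or $\eta_t\ge w_t$. In both cases, $Y_{t+1}\le(1-w_t)Y_t$.

At any iteration, $Y_t$ can increase only if $|\zeta_t|\le1/4$. In that case $\delta_t\le\|g_t\|\le1/2$, so $Y_{t+1}-Y_t\le\min\{1,1/(2L_t)\}\le8w_t$. Combining the two bounds,

$$
Y_t\le\frac{Y_t-Y_{t+1}}{w_t}+9\cdot\mathbf 1\{t\text{ is not regular}\}.
$$

Since $1/w_t$ is nondecreasing, summation by parts gives $\sum_tY_t\le1/w_T+o(n)$. By (12) and (13), $L_T\le\rho\kappa^{12}\sqrt n=o(n)$. Therefore

$$
\frac1n\sum_{t=0}^T\mathcal G(x_t)=\frac14-o(1)
$$

with probability $1-O(1/\kappa)$. Since $0\le\mathcal G\le1/4$, the first claim follows.

For the second claim, choose $T_1$ so that the expected gap exceeds $1/5$ for all $T\ge T_1$. Let $\tau$ now denote a large bound on the mixing time. Every horizon with $T_1\le T\le2^{\tau^{1/27}-2}$ has $\kappa^{27}\le\tau$, so the instance above is admissible. For $T<T_1$, use flip probability $1/\tau$ instead. With probability $1-O(1/\tau)$ no flip occurs, and then every iterate has gap $1/4$. Thus no horizon up to $2^{\tau^{1/27}-2}$ guarantees expected gap $1/5$. ∎
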